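# Rank-Extreme Association without Joint Normality and the Optimality of Low-Rank Detection by Extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $p$ variables is standard normal and that their covariance matrix has rank $d$, but that nothing else is known about their joint law. We ask when the low rank can be detected from a fixed number of observations. We first show that the maximum norm is at most $\sqrt{\min(d,2\log p)}+O_P(1)$. This bound is asymptotically sharp, and it exceeds Zhang's rank-extreme (ReX) bound for Gaussian vectors when $d$ is of order $\log p$. It implies that the maximum detects every rank below $(2-\delta)\log p$. Our main result is a converse for all tests: if $d/\log p\to\infty$, then no test can distinguish rank $d$ from independence. Detection by extremes is therefore rate-optimal in this model, whereas under joint normality one observation detects every rank $o(p)$. The proof writes the normal law, up to an error that is exponentially small in $d$, as a mixture of laws of matrix coefficients of a $d$-dimensional group representation.

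## 1 Introduction

A million test statistics have each been calibrated to be standard normal. Are they independent, or are they linear combinations of a few among them? Can one look at the data decide? Calibration controls the statistics one at a time and says nothing about their joint law. It is thus natural to ask what can be learned about the rank from normal marginals alone.

Zhang [1] posed the low-rank detection problem for variables that are each $\mathcal N(0,1)$, and analyzed it when they are jointly Gaussian. Building on the packing arguments of [2] and [3], he showed that $\|\mathbf X\|_\infty$ is asymptotically at most $\sqrt{d(1-p^{-2/(d-1)})}$, so that a small maximum signals a low rank even in one observation. The bound was extended to elliptical laws in [4]. Spectral rank estimation [5] and minimax covariance testing [6], [7] also work with a specified joint model. Lai and Robbins [8] studied extremes with given marginals and arbitrary dependence, but without a rank constraint. We have not found earlier work on either the extremes or the detection problem when only the marginals and the rank are given.

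Under joint normality the maximum is far from the best statistic. It loses first-order sensitivity once $d\gg\log p$, while $\|\mathbf X\|_2$ detects every $d=o(p)$ (see Section 3.1). We show that this advantage comes entirely from joint normality. With normal marginals alone, the maximum still detects ranks up to about $2\log p$, and no statistic detects ranks of larger order than $\log p$.

Here is the idea of the lower bound. Think of a model as a matrix of rank $d$, with a row for each outcome and a column for each variable. The columns must have normal distributions. To escape detection, the rows must also look normal, to an accuracy that is a power of $1/p$. Translates of a function on a compact group have equal row and column distributions, so we look for nearly normal functions whose translates span few dimensions.

The trace of an $N\times N$ unitary matrix is a natural candidate. Its translates span $O(N^2)$ dimensions, and it is very nearly normal [9], [10], even at the large-deviation scale [11]. However, its total variation distance from normality is $e^{-(1+o(1))N\log N}$ [12], and we need $e^{-cN^2}$. We obtain the missing accuracy by mixing traces with functions built from binary codes. The existence of the mixture follows from duality and a maximum principle for the heat equation.

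Section 2 gives the sharp bound on the extremes. Section 3 gives the detection boundary, and Section 4 allows measurement noise. Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2 The ReX Bound under Marginal Normality

### 2.1 Universal Bound for the Maximum Norm

Let $\mathcal M_{p,d}$ be the class of random vectors $\mathbf X=(X_1,\dots,X_p)^T$ such that every $X_j$ is $\mathcal N(0,1)$ and the covariance matrix has rank at most $d$. Equivalently, the $X_j$ span a space of random variables of dimension at most $d$. We write $\varphi_v$ for the $\mathcal N(0,v)$ density, $\varphi=\varphi_1$, and $\mathbf Z\sim\mathcal N(\mathbf 0,I_p)$.

The argument of [1] factors a Gaussian vector into a $\chi_d$ radius and a uniform direction. Neither factor is available in $\mathcal M_{p,d}$. Nevertheless, the rank confines the maximum, however large $p$ is.

**Theorem 2.1 (Universal Bound for Marginally Normal Extremes)** *For all $p,d\ge1$, $\mathbf X\in\mathcal M_{p,d}$ and $u\ge0$,*
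$$P\Big(\|\mathbf X\|_\infty\ge\sqrt{\min(d,2\log p)}+u\Big)\le 2e^{-u^2/20}.\tag{2.1}$$

The proof applies a Hermite polynomial to each coordinate and counts dimensions, in the spirit of the polynomial method for rank bounds [13].

### 2.2 Attainment of the Bound

Both of our constructions first produce marginals that are nearly dominated by $\varphi$, and then make them exactly normal.

**Lemma 2.2 (Completion)** *Let $0<\epsilon<1$. Suppose that $X_1',\dots,X_p'$ span a space of dimension $D$ and have at most $m$ distinct densities, each at most $\varphi/(1-\epsilon)$. Then there is an $\mathbf X\in\mathcal M_{p,D+m}$ with $P(\mathbf X\ne\mathbf X')\le\epsilon$.*

*Proof.* For each of the densities $q_i$, let $\xi_i$ have density $(\varphi-(1-\epsilon)q_i)/\epsilon$. Let $A$ be an independent event of probability $\epsilon$. If $X_j'$ has density $q_i$, put $X_j=X_j'1_{A^c}+\xi_i1_A$. ∎

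**Theorem 2.3 (Low-Rank Imitation of Independent Extremes)** *Fix $\delta>0$ and let $d\ge(2+\delta)\log p$. There are $\mathbf X\in\mathcal M_{p,d}$ such that, as $p\to\infty$,*
$$d_{TV}\big(\|\mathbf X\|_\infty,\|\mathbf Z\|_\infty\big)\to0.\tag{2.2}$$
*Consequently, whenever $p,d\to\infty$, there are $\mathbf X\in\mathcal M_{p,d}$ with $\|\mathbf X\|_\infty/\sqrt{\min(d,2\log p)}\to1$ in probability.*

The three regimes of [1] now read as follows.

(i) If $d\to\infty$ and $d/\log p\to0$, the sharp rate is $\sqrt d$, as for Gaussian vectors.

(ii) If $d/\log p\to\beta\in(0,\infty)$, the sharp rate is $\sqrt{\min(\beta,2)\log p}$. This is strictly larger than the Gaussian rate $\sqrt{\beta(1-e^{-2/\beta})\log p}$.

(iii) If $d/\log p\to\infty$, the sharp rate is $\sqrt{2\log p}$, again as for Gaussian vectors.

The largest ratio between the two rates is $(1-e^{-1})^{-1/2}$, at $\beta=2$.

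## 3 The Limit of Low-Rank Detection

### 3.1 The Detection Boundary

We observe $n$ i.i.d. copies of $\mathbf X$ and test $\mathbf X\sim\mathcal N(\mathbf 0,I_p)$ against $\mathbf X\in\mathcal M_{p,d}$. The risk of a test is its type I error plus its largest type II error. Let $R_n(p,d)$ be the infimum of the risk over all tests. Ignoring the data gives risk $1$.

**Theorem 3.1 (Rate Optimality of ReX Detection)** *Fix $n\ge1$ and let $p\to\infty$.*

*(i) If $\sqrt{2\log p}-\sqrt d\to\infty$, then $R_n(p,d)\to0$. This is achieved by rejecting when the first observation has $\|\mathbf X\|_\infty\le\sqrt{2\log p}-1$.*

*(ii) If $d\ge\beta\log p$ for a fixed $\beta>0$, then $\liminf R_1(p,d)\ge1-C/\beta$, where $C$ is an absolute constant.*

*(iii) If $d/\log p\to\infty$, then $R_n(p,d)\to1$.*

For tests that use only the maximum norms of the observations, Theorem 2.3 shows that the boundary $2\log p$ in (i) is sharp, including its constant.

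The jointly Gaussian problem is very different. There $Q=\|\mathbf X\|_2^2-p$ has second moment $2\operatorname{tr}\Sigma^2\ge2p^2/d$, where $\Sigma$ is the covariance matrix, while $Q=O_P(\sqrt p)$ under the null. A quadratic polynomial in Gaussian variables satisfies $P(|Q|\le\epsilon\sqrt{EQ^2})\le C\sqrt\epsilon$ [14]. So rejecting when $|Q|>(p/d)^{1/4}\sqrt p$ has risk tending to zero whenever $d=o(p)$.

### 3.2 The Normal Law as a Mixture of Matrix Coefficients

The lower bounds rest on the next theorem. Functions on a compact group are regarded as random variables under Haar measure.

**Theorem 3.2 (Exponentially Accurate Normal Mixtures)** *There is an absolute constant $C_1$ with the following property. For $0<\alpha<1/10$ and $T\ge T_0(\alpha)$, there exist a compact group $\Gamma$, a translation-invariant space $V$ of continuous real functions on $\Gamma$, functions $f_1,\dots,f_m\in V$ with densities $q_1,\dots,q_m$, and probability weights $w_1,\dots,w_m$, such that*
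$$\dim V+m\le\frac{C_1T^2}{\alpha},\qquad q_i\le\frac{\varphi}{1-2\alpha},\qquad\Big\|\sum_iw_iq_i-\varphi\Big\|_1\le e^{-T^2/3}.\tag{3.1}$$

The order $T^2$ cannot be improved, because translation invariance gives $\|f\|_\infty^2\le(\dim V)Ef^2$ for $f\in V$.

*Proof of Theorem 3.1.* Part (i) follows from Theorem 2.1 and the fact that $\|\mathbf Z\|_\infty-\sqrt{2\log p}\to0$ in probability.

For (ii), take $T=2\sqrt{\log p}$. We choose a model at random. For $j=1,\dots,p$, draw an index $i_j$ with probabilities $w_i$ and a Haar element $\gamma_j$, all independently. With these held fixed, put
$$X_j'=f_{i_j}(\gamma_j\gamma),$$
where $\gamma$ is Haar distributed. The $X_j'$ lie in $V$ and have densities $q_{i_j}$. Lemma 2.2, with $\epsilon=2\alpha$, gives a vector $\mathbf X$ with normal marginals and rank at most $4C_1\alpha^{-1}\log p$.

Now average over the model. Conditionally on $\gamma$, the $X_j'$ are i.i.d. with density $\sum_iw_iq_i$. The averaged law of $\mathbf X$ is therefore within
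$$2\alpha+pe^{-T^2/3}=2\alpha+p^{-1/3}$$
of $\mathcal N(\mathbf 0,I_p)$ in total variation. Taking $\alpha=4C_1/\beta$ proves (ii) with $C=40C_1$. The claim is vacuous if $\beta\le40C_1$.

For (iii), draw $L$ such models independently and form their uniform mixture. It has normal marginals and rank at most $4LC_1\alpha^{-1}\log p$, which is at most $d$ for large $p$. With probability at least $1-n^2/L$, the $n$ observations come from different components. In that case they are independent after averaging over the models. Hence
$$R_n(p,d)\ge1-n^2/L-n(2\alpha+p^{-1/3}).$$
Let $p\to\infty$, then $L\to\infty$ and $\alpha\to0$. ∎

## 4 Observation with Noise

The noise allowed in [1] vanishes as $p\to\infty$. The order of the detection boundary is unchanged by noise of any fixed size.

**Corollary 4.1** *Fix $n$ and $\sigma>0$. Suppose that under both hypotheses we observe $n$ copies of $\mathbf Y=\mathbf X+\sigma\mathbf Z$, with $\mathbf Z$ independent of $\mathbf X$. If $\limsup d/\log p<2/(1+\sigma^2)$, then a test based on $\|\mathbf Y\|_\infty$ has risk tending to $0$. If $d/\log p\to\infty$, then the minimax risk tends to $1$.*

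*Proof.* Choose $\beta$ with $\limsup d/\log p<\beta<2/(1+\sigma^2)$. Under the alternative, Theorem 2.1 and a union bound show that, with probability tending to one, every $j$ satisfies
$$X_j^2\le\beta\log p,\qquad X_j^2+Z_j^2\le(2+o(1))\log p.$$
Then $\|\mathbf Y\|_\infty/\sqrt{\log p}\le\sqrt\beta+\sigma\sqrt{2-\beta}+o(1)$. This is strictly below the null limit $\sqrt{2(1+\sigma^2)}$. The second claim holds because adding independent noise cannot reduce the minimax risk. ∎

## 5 Discussion

With only normal marginals, the largest detectable rank is of order $\log p$, and the maximum norm attains this order. We have determined the constant, namely $2$, for tests based on the maximum, but not for arbitrary tests. Theorem 3.1 leaves open whether another statistic can detect some ranks between $2\log p$ and $C\log p$. Its lower bound is asymptotic, and we have not tried to make the constants practical.

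We have also kept $n$ fixed. Our alternatives reveal themselves on events of small probability, which a growing sample will eventually see. It would be interesting to find the boundary jointly in $n$ and $p$.

## A Proof of Theorem 2.1

The union bound gives $P(\|\mathbf X\|_\infty\ge\sqrt{2\log p}+u)\le2e^{-u^2/2}$. It remains to treat the level $x=\sqrt d+u$.

The polynomials of degree at most $k$ in $X_1,\dots,X_p$ form a subspace of $L^2$ of dimension at most $\binom{d+k}{k}$. Let $(e_i)$ be an orthonormal basis of it, and let $H_k$ be the monic Hermite polynomial for $\varphi$. Since $EH_k(X_j)^2=k!$, the Cauchy–Schwarz inequality gives $H_k(X_j)^2\le k!\sum_ie_i^2$ almost surely, for every $j$. As $H_k^2$ is even,
$$EH_k(\|\mathbf X\|_\infty)^2\le k!\binom{d+k}{k}\le(d+k)^k.$$

The zeros of $H_k$ are symmetric and lie in $[-2\sqrt k,2\sqrt k]$. Thus $H_k(y)^2\ge(y^2-4k)^k$ when $y^2\ge4k$. Write $x^2=d+s$ and take $k=\lfloor s/10\rfloor$. Markov's inequality gives
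$$P(\|\mathbf X\|_\infty\ge x)\le\Big(\frac{d+k}{d+s-4k}\Big)^k\le\Big(1-\frac{s}{2x^2}\Big)^k\le e^{1/2}e^{-s^2/(20x^2)}.$$
Finally, $s\ge ux$. ∎

## B Proof of Theorem 2.3

Put $t=\sqrt{2\log p}$. Fix $0<\eta<\min(1,\delta/2)$ and let $N=\lceil(1+\eta)t^2\rceil$. Choose $k$ with $t\le p/2^k<2t$, and put $m=\lfloor p/2^k\rfloor$ and $q=m2^k$. Then $q\le p$ and $q/p\to1$.

*The directions.* Choose $A\in\mathbb F_2^{N\times k}$ and $v_1,\dots,v_m\in\mathbb F_2^N$ uniformly and independently. For $j=(i,g)\in\{1,\dots,m\}\times\mathbb F_2^k$, let $l_j=N^{-1/2}(-1)^{Ag+v_i}$, taken coordinatewise. Define
$$\nu_j(\rho)=\#\{j'\ne j:l_j^Tl_{j'}=\rho\}.$$
This depends on $j$ only through $i$.

Let $b(\rho)$ be the probability that the mean of $N$ random signs equals $\rho$. For fixed $j$, the vectors $A(g+g')+v_i+v_{i'}$ with $j'\ne j$ are uniform and pairwise independent. So the mean and variance of $\nu_j(\rho)$ are at most $qb(\rho)$. By Chebyshev's inequality and a union bound over the $O(N^{3/2})$ pairs $(i,\rho)$, we can fix a choice with
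$$\nu_j(\rho)\le qb(\rho)+N\sqrt{qb(\rho)}\quad\text{for all }j,\rho.$$

Since $\nu_j(\rho)$ is an integer, it vanishes unless $qb(\rho)\ge1/(4N^2)$. In particular $\nu_j(\rho)\le3N^2qb(\rho)$ always. It vanishes for $|\rho|>0.95$, where $b(\rho)\le e^{-0.57N}$. For $|\rho|\le1/2$, the quantity $qb(\rho)$ is exponentially large, so $\nu_j(\rho)\le(1+o(1))qb(\rho)$.

For $|\rho|\le0.95$, Stirling's formula gives
$$b(\rho)\le(2+o(1))N^{-1/2}\varphi(\sqrt N\rho)\,(1-\rho^2)^{-1/2}e^{-N\rho^4/12}.$$
The last factor absorbs $(1-\rho^2)^{-1/2}$ up to $1+o(1)$, and also absorbs $3N^2$ when $|\rho|>1/2$. Therefore, uniformly in $j$ and $\rho$,
$$\nu_j(\rho)/q\le(2+o(1))N^{-1/2}\varphi(\sqrt N\rho).\tag{B.1}$$

*The vector.* Let $M$ be the signed coordinate of $\mathbf Z$ of largest modulus, conditioned on an event of probability $1-o(1)$ on which $|M|=(1+o(1))t$ uniformly. Its density is at most $(1+o(1))p\varphi$. Independently, let $J$ be uniform on the $q$ indices and let $U$ be uniform on $[-t^{-1/2},t^{-1/2}]$. Put
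$$X_j'=U+(M-U)\,l_j^Tl_J.$$
These variables span at most $N+1$ dimensions and have at most $m$ distinct laws. Also $\|\mathbf X'\|_\infty=|M|$.

The event $J=j$ contributes at most $(1+o(1))\varphi(x)$ to the density of $X_j'$, and only for $|x|\ge0.99t$. The event $J\ne j$ contributes only for $|x|\le0.96t$.

To bound the latter contribution, condition on $M$ and put $v=M^2/N$, which tends to $1/(1+\eta)$. The values $y=M\rho$ lie on a lattice of spacing $2|M|/N=O(1/t)$. By (B.1), the mass at $y$ is at most $(1+o(1))\varphi_v(y)$ times the spacing. The term $U(1-\rho)$ spreads this mass uniformly over an interval of length $2t^{-1/2}(1-\rho)$. These lengths are much larger than the spacing. They agree up to a factor $1+o(1)$ among the intervals containing a given $x$. So, for large $p$, the contribution at $x$ is at most
$$(1+o(1))\sup_{|y-x|\le2t^{-1/2}}\varphi_v(y)\le(1+\eta)\varphi(x).$$

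Apply Lemma 2.2 with $\epsilon=\eta$, and repeat a coordinate to reach length $p$. The rank is at most $N+1+m\le d$, and the distance in (2.2) is at most $\eta+o(1)$. Letting $\eta\to0$ slowly proves (2.2).

For the last claim, use (2.2) with $\min(p,\lfloor e^{d/(2+\delta)}\rfloor)$ variables, repeat coordinates, and let $\delta\to0$ slowly. ∎

## C Proof of Theorem 3.2

Throughout, $\alpha$ is fixed, $\kappa=\sqrt\alpha$ and $T\to\infty$. Implied constants may depend on $\alpha$ unless they are called absolute.

### C.1 Traces of Unitary Matrices

**Lemma C.1** *Suppose that $\Psi$ is analytic and $|\Psi-1|\le\eta\le1$ on $|z|\le2\rho$, with $\rho$ large. Then*
$$r(y)=\frac1{2\pi}\int_{-\rho}^{\rho}e^{-\xi^2/2-i\xi y}\Psi(i\xi)\,d\xi$$
*satisfies $|r-\varphi|\le\eta\varphi+e^{-\rho^2/8}$ on $\mathbb R$.*

*Proof.* The constant $1$ in place of $\Psi$ gives $\varphi(y)+O(e^{-\rho^2/2})$. The remainder is the integral of $e^{z^2/2-zy}(\Psi(z)-1)/(2\pi i)$ over $[-i\rho,i\rho]$. Shift this segment to $\operatorname{Re}z=y'$, where $y'$ is the point of $[-\rho/2,\rho/2]$ nearest to $y$. The horizontal sides contribute $O(\rho e^{-\rho^2/2})$. The vertical side contributes at most $\eta\varphi(y)$ if $y'=y$, and at most $e^{-\rho^2/8}/\sqrt{2\pi}$ otherwise. ∎

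Let $U$ be Haar distributed on $U(N)$, and let $S_N=\operatorname{Re}\operatorname{Tr}U$. We use three known results.

- For complex $\theta$, $Ee^{2\theta S_N}=e^{\theta^2}\det(I-\mathcal K)$ on $\ell^2(\{N,N+1,\dots\})$. Here $\mathcal K_{jk}=\sum_{l\ge1}J_{j+l}(2\theta)J_{k+l}(2\theta)$, and $J_l$ is the Bessel function [15, Theorem 1 and Example 1].
- For real $\xi\ne0$, $|Ee^{i\xi S_N}|\le\sqrt2\exp\{-N^2/(4(2.05+N^2/\xi^2))\}$ [12, Proposition 2.3].
- For real $\theta$, $Ee^{2\theta S_N}\le e^{\theta^2}$ [16, Lemma 2.3].

Put
$$W_N=\sqrt2S_N+e^{-N}(u_1+u_2),$$
where $u_1,u_2$ are independent and uniform on $[-1,1]$. An entry of a Haar matrix in $SO(3)$ has this uniform law. So $W_N$ is a function on $U(N)\times SO(3)^2$ whose translates span at most $2N^2+18$ dimensions, and $|W_N|\le2N$. Write $\omega_N$ for its density and $M_N(z)=Ee^{zW_N}$.

**Lemma C.2** *There is an absolute $c_0>0$ such that, for large $N$:*

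*(i) $|e^{-z^2/2}M_N(z)-1|\le e^{-N}$ for complex $|z|\le N/20$;*

*(ii) $|M_N(i\xi)|\le e^{-c_0N^2}\xi^{-2}$ for real $|\xi|\ge N/80$;*

*(iii) $M_N(z)\le\exp(z^2/2+2e^{-N}|z|)$ for real $z$, and $\omega_N\le e^{2N}\varphi$;*

*(iv) $|\omega_N-\varphi|\le e^{-N}\varphi+e^{-c_0N^2}$.*

*Proof.* If $|\theta|\le N/20$ and $l>N$, then $|J_l(2\theta)|\le|\theta|^le^{2|\theta|}/l!\le6^{-l}$. Hence $\mathcal K$ has trace norm $O(36^{-N})$. For $|z|\le N/20$ the uniform terms multiply the generating function by $1+O(N^2e^{-2N})$. This gives (i).

The uniform terms multiply the characteristic function by a factor of modulus at most $e^{2N}\xi^{-2}$, which gives (ii).

The first part of (iii) is immediate. The second follows from the Chernoff bound and
$$\omega_N(x)\le\tfrac12e^NP\big(\sqrt2|S_N|\ge|x|-2e^{-N}\big),\qquad|x|\le2N.$$

Part (iv) follows from Fourier inversion, (i), (ii) and Lemma C.1 with $\rho=N/40$, after decreasing $c_0$. ∎

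### C.2 Three Families of Variables

Put $a=T^{1/4}$, $b=T^{1/5}$ and $I=[-\kappa/2,\kappa/2]$.

**Shifted traces.** Let $N_1=\lceil C_2T\rceil$, where $C_2\ge1$ is absolute and $c_0C_2^2\ge2$. The first family is
$$Y=x+\sqrt{1-s}\,W_{N_1},\qquad(x,s)\in\mathcal D=\big\{0\le s\le1,\ |x|\le\kappa\sqrt{s+T^{-4}}\big\}.\tag{C.1}$$

The other two families use random small-bias sets, a standard tool (see [17]). Let $k_j=2^j\lceil T^{1/5}\rceil$ and $\lambda_j=k_j\log2$, for $j$ from $0$ to the first index with $\lambda_j\ge T^2$. Let $\ell_j=\lceil20T\sqrt{\lambda_j}/\alpha\rceil$. Since $\sum_j\sqrt{\lambda_j}\le5T$,
$$\sum_j\ell_j\le101T^2/\alpha,\qquad\sum_j\lambda_j/\ell_j\le\alpha/4.$$

Let $g_j$ be uniform on $\mathbb F_2^{k_j}$, independently over $j$, so that $P(g_j=0)=e^{-\lambda_j}$. Let $\phi_j=\phi_j(g_j)$ be an average of $\ell_j$ characters of this group. Thus $\phi_j(0)=1$.

If the characters are chosen at random, the value of $\phi_j$ at any nonzero point is a mean of $\ell_j$ independent signs. We can therefore fix them so that the first inequality below holds. The second then follows from Jensen's inequality:
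$$E\big[e^{\ell_j\phi_j^2/4};g_j\ne0\big]\le\sqrt2,\qquad E\big[e^{2\lambda_j\phi_j^2};g_j\ne0\big]\le2^{4\lambda_j/\ell_j}.\tag{C.2}$$

**Short spikes.** Take the index $j$ with $a^2\le\lambda_j<2a^2$. The second family is
$$Y=v+(y-v)\phi_j,\qquad|v|\le\kappa/4,\quad|y|\le a.\tag{C.3}$$
If $g_j=0$, then $Y=y$. Otherwise (C.2) gives $a^2\phi_j^2\le4a^2(\lambda_j+1)/\ell_j=o(1)$, so $Y\in I$. Hence $Ee^{Y^2/2}\le e^{\alpha/8}+o(1)$.

**Long spikes.** Let $a\le|y|\le T$. By binary expansion, choose a set $\mathcal S$ of indices such that
$$\Lambda=\sum_{j\in\mathcal S}\lambda_j,\qquad D=\Lambda-y^2/2\in[\lambda_0,2\lambda_0].$$
Put $F=\Lambda^{-1}\sum_{j\in\mathcal S}\lambda_j\phi_j$. The third family is
$$Y=yF+v,\qquad|v|\le T^{-2}.\tag{C.4}$$
Let $A$ be the event that $g_j=0$ for all $j\in\mathcal S$. Then $P(A)=e^{-\Lambda}$, and $F=1$ on $A$.

**Lemma C.3** *Uniformly for $a\le|y|\le T$,*
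$$E\big[e^{y^2F^2/2};A^c,\ |yF|\ge b\big]\le e^{-D-\lambda_0/8},\qquad Ee^{y^2F^2/2}\le2^\alpha+o(1).$$

*Proof.* All sums are over $j\in\mathcal S$. Put
$$\Lambda'=\sum_{g_j\ne0}\lambda_j,\qquad Q=\sum_{g_j=0}\lambda_j+2\sum_{g_j\ne0}\lambda_j\phi_j^2.$$
By (C.2), $Ee^Q\le3^{|\mathcal S|}=T^{O(1)}$. The Cauchy–Schwarz inequality gives $\Lambda^2F^2\le(\Lambda-\Lambda'/2)Q$, and so $Q\ge(\Lambda+\Lambda'/2)F^2$. That is,
$$Q-y^2F^2/2-D\ge\Lambda'F^2/2-D(1-F^2).\tag{C.5}$$

Suppose that $A^c$ holds and $|yF|\ge b$. If $F^2\ge0.9$, the right side of (C.5) is at least $\lambda_0/4$, because $\Lambda'\ge\lambda_0$. If $F^2<0.9$, then $F\ge1-2\Lambda'/\Lambda$ forces $\Lambda'\ge\Lambda/40\ge y^2/80$. The right side is then at least $b^2/160-2\lambda_0\ge\lambda_0/4$. Since $\lambda_0\gg\log T$, the first claim follows.

For the second claim, $A$ contributes $e^{-D}=o(1)$. The event that every $g_j$ is nonzero contributes at most $2^\alpha$, by (C.2) and $y^2F^2/2\le Q$. In view of the first claim, it remains to consider outcomes where some $g_j=0$ and $|yF|<b$. There $|F|\le b/a\le1/2$, so
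$$Q-\Lambda F^2\ge\sum_j\lambda_j(\phi_j-F)^2\ge\lambda_0/4.$$
These outcomes contribute at most $e^{-\lambda_0/4}Ee^Q=o(1)$. ∎

Let $\mathcal Y$ be the union of the three families. There is an absolute $K\ge1$ such that every $Y\in\mathcal Y$ satisfies
$$|Y|\le KT,\qquad Ee^{zY}\le e^{\alpha+z^2/2}\quad\text{for real }|z|\le4KT.\tag{C.6}$$
For shifted traces, use Lemma C.2(iii) and $xz\le\alpha/2+(s+T^{-4})z^2/2$. For spikes, use $zx\le z^2/2+x^2/2$ and the bounds above. The shift in (C.4) costs only a factor $1+o(1)$.

### C.3 A Maximum Principle

The next lemma is the main step. It says that no appreciable function separates the normal law from $\mathcal Y$. Write $\|h\|=\int|h|\varphi$, and let $h_+$ and $h_-$ be the positive and negative parts of $h$.

**Lemma C.4** *Let $h$ be continuous with $|h|\le2$. Suppose that $Eh(Y)\le0$ for all $Y\in\mathcal Y$, and that $\int h\varphi\ge-e^{-T}\|h\|$. Then $\|h\|\le e^{-0.4T^2}$, provided $T\ge T_0(\alpha)$.*

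*Proof.* Put $\Delta=2e^{-T}\|h\|+e^{-T^2}$, and let $Z\sim\mathcal N(0,1)$.

*Step 1: shifted traces.* Define
$$u(x,s)=E\big[(e^{-T}|h|-h)(x+\sqrt{1-s}\,Z)\big]+e^{-T^2}.$$
The hypothesis for (C.1), Lemma C.2(iv) on $[-2N_1,2N_1]$, and the normal tail bound outside that interval give $u\ge0$ on $\mathcal D$. Also $u(0,0)\le\Delta$. If $B$ is a standard Brownian motion, then $u(B_s,s)$ is a bounded martingale on $[0,1]$.

Let $t\in\{1/2,1\}$. We claim that the law of $B_t$, restricted to paths that stay in $\mathcal D$ until time $t$, has density at least $T^{-O(1)}$ on $I$.

To see this, consider the times $0.4\cdot2^{-i}$, $i\ge0$, beginning with the largest one that is at most $T^{-4}$. Until that first time $s$, the path stays within $\kappa\sqrt s/2$ of zero with probability bounded below. Given $|B_s|\le\kappa\sqrt s/2$, it stays within $\kappa\sqrt s$ during $[s,2s]$ and ends within $\kappa\sqrt s/2$, again with probability bounded below. By scaling, these bounds depend only on $\alpha$. We reach time $0.4$ in $O(\log T)$ steps. On $[0.4,t]$ the domain $\mathcal D$ contains the strip $|x|\le0.6\kappa$. The transition density of Brownian motion killed on leaving this strip, over time $t-0.4$, is bounded below on $I\times I$. This proves the claim.

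Stop the martingale at the earlier of $t$ and the exit time from $\mathcal D$. Since $u\ge0$ on $\mathcal D$, we obtain
$$-\int_IEh(x+\sqrt{1-t}\,Z)\,dx\le\int_Iu(x,t)\,dx\le T^{O(1)}\Delta.\tag{C.7}$$

*Step 2: the positive part on $[-a,a]$.* The constants in $I$ belong to (C.1), so $h\le0$ on $I$. Thus (C.7) with $t=1$ gives $\int_Ih_-\le T^{O(1)}\Delta$.

Average the hypothesis for (C.3) over $v$ uniform on $[-\kappa/4,\kappa/4]$. For each $g_j\ne0$, the resulting density of $Y$ is at most $4/\kappa$ and is supported in $I$. So $e^{-\lambda_j}h(y)\le(4/\kappa)\int_Ih_-$, and
$$h_+(y)\le e^{3a^2}\Delta\qquad(|y|\le a).\tag{C.8}$$

*Step 3: the negative part on $[-b-1,b+1]$.* Let $\psi(y)=\int_I\varphi_{1/2}(y-x)\,dx$. Then $\psi(y)\ge c_\alpha e^{-y^2}$ for some $c_\alpha>0$, and $\psi(y)\le e^{-a^2/3}\varphi(y)$ for $|y|\ge a$. By (C.7) with $t=1/2$ and (C.8),
$$\int h_-\psi\le\int h_+\psi+T^{O(1)}\Delta\le2e^{3a^2}\Delta+e^{-a^2/3}\|h\|.$$
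Since $b^2\ll a^2\ll T$, it follows that
$$\int_{|y|\le b+1}h_-\le e^{-a^2/4}\|h\|+e^{-T^2/2}.\tag{C.9}$$

*Step 4: the positive part up to $T$.* For $a\le|y|\le T$, the hypothesis for (C.4) gives
$$e^{-\Lambda}h_+(y+v)\le E[h_-(yF+v);A^c].$$
We have $e^\Lambda\varphi(y+v)\le e^D$. Also, for $|x|\le T$,
$$\int_{|v|\le T^{-2}}h_-(x+v)\,dv\le3e^{x^2/2}\|h\|.$$
Integrate over $v$ and split according to whether $|yF|\ge b$. Lemma C.3 yields
$$\int_{|v|\le T^{-2}}(h_+\varphi)(y+v)\,dv\le3e^{-\lambda_0/8}\|h\|+e^{2\lambda_0}\int_{|x|\le b+1}h_-.$$

Cover $\{a\le|y|\le T\}$ by $O(T^3)$ such intervals, and use (C.9) together with $\log T\ll\lambda_0\ll a^2$. Use (C.8) on $[-a,a]$, and $|h|\le2$ outside $[-T,T]$. Altogether,
$$\int h_+\varphi\le o(1)\|h\|+e^{-0.45T^2},$$
uniformly in $h$. Finally,
$$\|h\|=2\int h_+\varphi-\int h\varphi\le o(1)\|h\|+2e^{-0.45T^2},$$
which proves the lemma. ∎

### C.4 Smoothing and Duality

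Let $N_2=\lceil C_3T/\kappa\rceil$, where $C_3\ge160K$ is absolute and $c_0C_3^2\ge9K^2$. Take $W_{N_2}$ independent of all the earlier variables. For $Y\in\mathcal Y$, put
$$f_Y=\kappa Y+\sqrt{1-\alpha}\,W_{N_2},$$
and let $q_Y$ be its density.

Let $\Gamma$ be the product of all the groups used. Let $V$ be spanned by the constants, the chosen characters, and the translates of $W_{N_1}$ and $W_{N_2}$. Then $V$ is translation invariant and contains every $f_Y$. Its dimension is at most an absolute constant times $T^2/\alpha$.

*Domination.* Suppose first that $|x|\le4KT/\kappa$. The inequality $\varphi_v(w)\le(2\pi v)^{-1/2}e^{vx^2/2-xw}$ and (C.6) give
$$E\varphi_{1-\alpha}(x-\kappa Y)\le e^\alpha(1-\alpha)^{-1/2}\varphi(x).$$
In this range $e^{-c_0N_2^2}=o(\varphi(x))$. So Lemma C.2(iv) gives $q_Y(x)\le\varphi(x)/(1-2\alpha)$.

If $|x|>4KT/\kappa$, then $|\kappa Y|\le\alpha|x|/4$. Lemma C.2(iii) gives
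$$q_Y(x)\le2e^{2N_2-\alpha x^2/4}\varphi(x)\le\varphi(x).$$

*Deconvolution.* Apply Lemma C.1 with $\rho=\kappa N_2/40\ge4T$ and
$$\Psi(z)=e^{w^2/2}/M_{N_2}(w),\qquad w=z\sqrt{1-\alpha}/\kappa.$$
By Lemma C.2(i), the resulting real function $r$ satisfies
$$|r-\varphi|\le e^{-T}\varphi+e^{-2T^2}.\tag{C.10}$$

Let $\omega$ be the density of $\sqrt{1-\alpha}\,W_{N_2}$. Fubini's theorem gives
$$\int r(y)\,\omega(x-\kappa y)\,dy=\frac1{2\pi}\int_{-\rho/\kappa}^{\rho/\kappa}e^{-\xi^2/2-i\xi x}\,d\xi.$$
Let $q^*(x)$ be the left side with the integral restricted to $|y|\le T$. By (C.10), $|q^*-\varphi|=O(e^{-T^2/2})$ uniformly. Since $q^*$ is supported in $[-3N_2,3N_2]$,
$$\|q^*-\varphi\|_1=O(Te^{-T^2/2}).\tag{C.11}$$

*Duality.* Suppose that the $L^1$ distance from $\varphi$ to the convex hull of the $q_Y$ exceeds $\epsilon=e^{-0.35T^2}$. By the Hahn–Banach theorem, there is a function $\chi$ with $|\chi|\le1$ such that
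$$\int\chi\varphi\ge\mu+\epsilon,\qquad\mu=\sup_{Y\in\mathcal Y}\int\chi q_Y.$$
Put $h(y)=\int(\chi(x)-\mu)\,\omega(x-\kappa y)\,dx$. This function is continuous, $|h|\le2$, and $Eh(Y)\le0$ on $\mathcal Y$. By (C.11),
$$\int_{-T}^Thr=\int(\chi-\mu)q^*\ge\epsilon-O(Te^{-T^2/2}).$$
By (C.10), this implies $\int h\varphi\ge\epsilon/2-e^{-T}\|h\|$. So $h$ satisfies the hypotheses of Lemma C.4, and yet $\|h\|\ge\epsilon/4$. This is a contradiction. Hence some finite mixture of the $q_Y$ is within $2\epsilon$ of $\varphi$.

*The number of components.* Every $q_Y$ is supported in $[-3N_2,3N_2]$. Expand it in a Fourier series on this interval, and keep the frequencies of modulus at most $N_2/40$. By Lemma C.2(ii), the $L^1$ error is at most $e^{-T^2}$, uniformly in $Y$. The truncated series lie in a real space whose dimension is at most an absolute constant times $N_2^2$.

By Carathéodory's theorem, there is a mixture with the same truncated series whose number of components is at most an absolute constant times $T^2/\alpha$. Its distance from $\varphi$ is at most $2\epsilon+2e^{-T^2}\le e^{-T^2/3}$. This proves (3.1). ∎
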